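# When Is the Uniform Password Optimal? A 1/e Threshold for Long or Small-Alphabet Memoryless Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who draws a secret string with i.i.d. characters from an alphabet of size $k$. The user may choose both the source and the length, subject to a total entropy budget of $H$ nats, and an adversary makes $N$ guesses. The uniform source is known to give the best exponent when the adversary's chances are exponentially small. We ask how large $N$ can be before the uniform source ceases to be optimal, and what replaces it. If $k\le128$, or if the string has at least $k$ characters, we show that the adversary succeeds with probability at least $Ne^{-H}$ when $N\le e^{H-1}$, and at least $e^{-H/(1+\log N)}$ otherwise. Uniform strings attain the first bound exactly. Long, sparse binary strings attain the second up to an additive $O(H^{-1}\log H)$. Some restriction on the alphabet is necessary: for independent characters and unrestricted length, the first bound holds up to a success probability that equals $1/e$ for $k\le128$, is smaller for $k\ge160$, and is asymptotic to $1/\log k$. The main tool is a strengthening of the recently proved sharp dimension-free form of Feige's inequality.

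## I. Introduction

We consider a brute-force attacker who knows the distribution of a secret string and queries the candidates from the most likely to the least likely. The number of queries $G$ needed to find the string is its guesswork. Massey [1] initiated the study of $G$, and Arıkan [2] related its moments to the Rényi entropies. Christiansen and Duffy [3] established a large deviations principle for $\log G$. Beirami *et al.* [4] expressed its rate function through tilted distributions, and Girish *et al.* [5] recently obtained explicit exponents with side information.

Rezaee *et al.* [6] proposed comparing sources at equal *total* entropy, so that a less random source is allowed a longer string. They showed that the uniform source then has the smallest exponents for the positive moments of guesswork. They also showed that it has the best exponent against an attacker with exponentially fewer than $e^H$ guesses [6, Corollary 4]. With exponentially more than $e^H$ guesses, every fixed source is breached with probability tending to one [6, Lemma 1].

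These results fix the source and let the length grow. The finite-length approximations of source coding [7] likewise have error terms that depend on the source. A user who knows both budgets, however, can choose the source to suit them. Which source is then the best? To answer this we need a bound that holds for all sources and lengths at once.

The closest available bounds concern sums of independent nonnegative variables. Feige [8] conjectured that such a sum, with summands of mean at most one, stays below its mean plus $\delta$ with probability at least $\min\{\delta/(1+\delta),1/e\}$. Nie and Wei [9] proved this for $\delta=1$, and Fu *et al.* [10] for $\delta\ge1$. Ling [11] proved it in full, together with Samuels' conjecture, and Han and Nie [12] refined the result using *cap moves*. Applied to the information content of the string, these inequalities lose a source-dependent factor in the number of guesses, so they do not directly identify an optimal source.

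In this paper, we first prove a bound with no such loss, for alphabets of at most 128 letters and for i.i.d. strings whose length is at least the alphabet size. In these cases the uniform source is exactly optimal until the attacker can search a fraction $1/e$ of its strings. Next, we show that sparse binary sources are asymptotically optimal beyond that point. Finally, we show that the threshold drops for large alphabets. Our proofs adapt the method of [11], [12] and are self-contained.

## II. Problem Setup

Logarithms are natural, and $x_+=\max\{x,0\}$. Let $X=(X_1,\dots,X_n)$ have independent characters from an alphabet of size $k\ge2$. The characters are identically distributed only where stated, and letters of probability zero are allowed. Let $p$ be the distribution of $X$, let $M$ be the size of its support, and let $H=\sum_iH(X_i)$.

**Definition 1 (success curve).** For an integer $N\ge0$, let $\pi(N)=\mathbb P[G\le N]$ be the total probability of the $N$ most likely strings. We extend $\pi$ to real $N\ge0$ by linear interpolation.

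The function $\pi$ is concave, and it is strictly increasing on $[0,M]$.

**Definition 2 (optimal security).** Let $\pi_k^*(H,N)$ be the infimum of $\pi(N)$ over all i.i.d. sources on $k$ letters and all lengths $n$ for which the total entropy is $H$.

**Definition 3 (entropy gap).** The entropy gap of $X_i$ is its Shannon entropy minus its min-entropy:
$$\mu_i=H(X_i)+\log\max_x\mathbb P[X_i=x].$$

Three functions appear throughout. Let $\phi(x)=(1-e^{-x})_+$, and for $x>0$ let
$$v(x)=\frac{x}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2,\qquad r(x)=v(x)-x=e^{-x}v(x).$$
The function $v$ is convex, with $v(0)=1$, $v'\ge1/2$ and $v(x)\le1+x/2+x^2/12$. The function $r$ decreases from $r(0)=1$.

## III. Probability of Success under Both Budgets

Our main result bounds the entire success curve in terms of the total entropy alone.

**Theorem 1.** Suppose that $k\le128$, or that the characters are i.i.d. and $n\ge k$. Then, for every integer $N\ge1$,
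$$\pi(N)\ge\begin{cases}Ne^{-H},&N\le e^{H-1},\\[1mm] \exp\left(-\dfrac{H}{1+\log N}\right),&N\ge e^{H-1}.\end{cases}\tag{1}$$

All proofs are in the appendix. With $s=-\log\pi(N)$, the bound reads
$$H\ge s+\min\{1,s\}\log N,$$
which is a reverse form of Fano's inequality for lists.

Independence is essential. Suppose that one string has a fixed probability $q>0$ and the other $M-1$ strings are equally likely. Then $e^H\le2M^{1-q}$, so $\pi(\lceil e^H\rceil)\to q$ as $M\to\infty$, however small $q$ is.

A uniform string attains the first branch of (1). The second branch is approached by a very different source.

**Theorem 2.** For every $H\ge3$ and every integer $N\ge e^{H-1}$, there is an i.i.d. binary string of total entropy $H$, with at most one nonzero character on average, such that
$$\pi(N)\le\exp\left(-\frac{H}{1+\log N}\right)+\frac{2+\log H}{H}.$$

We can now answer the user's question.

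**Corollary 3.** Let $H=m\log k\ge3$ for an integer $m$, and suppose that $k\le128$ or $m\ge k$. If $N\le k^m/e$, then
$$\pi_k^*(H,N)=N/k^m,$$
and the uniform source is optimal. If $N\ge k^m/e$, then
$$0\le\pi_k^*(H,N)-\exp\left(-\frac{H}{1+\log N}\right)\le\frac{2+\log H}{H}.$$
In particular, the uniform source is not optimal when $1/e+(3+\log H)/H<N/k^m\le1$.

Thus, for every fixed alphabet and $m\to\infty$, optimal security has three regimes. The success probability grows linearly in $N$ until it reaches $1/e$. It stays at $1/e+o(1)$ while $N$ grows by any further factor $e^{o(H)}$. For $N\sim e^{\gamma H}$ with $\gamma>1$, it tends to $e^{-1/\gamma}$. In the last regime any fixed source is breached with probability tending to one.

## IV. A Smoothed Feige Inequality

In this section we describe the tool behind Theorem 1. For real $\delta$, let
$$W_\delta=\delta+H+\log p(X),\qquad w=e^{-H-\delta}.$$
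Then $\mathbb EW_\delta=\delta$ and $\mathbb E\phi(W_\delta)=\sum_x(p(x)-w)_+$. The standard variational formula for the sum of the $N$ largest entries therefore gives
$$\pi(N)\le Nw+\mathbb E\phi(W_\delta).\tag{2}$$
For $0<N\le M$, equality holds when $w$ is the probability of the $\lceil N\rceil$-th most likely string.

**Lemma 1.** Let $0<c<1$, and suppose that
$$\mathbb E\phi(W_\delta)\ge c\,\phi(\delta)\qquad\text{for all }\delta>0.\tag{3}$$
Then $\pi(N)\ge\min\{Ne^{-H},c\}$ for all real $N\ge0$.

We study (3) for a larger class of variables.

**Definition 4 (admissible sum).** A variable $W$ is $\mu$-admissible if it is a finite sum of independent, finitely supported variables $U_i$ with $U_i\le\mathbb EU_i+\mu$.

Note that $W_\delta$ is $\mu$-admissible whenever $\mu\ge\max_i\mu_i$.

**Theorem 4.** Let $\mu\ge\log8$, and let $W$ be $\mu$-admissible with mean $\delta>0$. Then
$$\mathbb E\,(1-e^{-W})_+\ge\min\left\{\frac{\delta}{\delta+v(\mu)},\ \frac1e\right\}.$$

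Applying Theorem 4 to $aW$ and letting $a\to\infty$ recovers
$$\mathbb P[W>0]\ge\min\left\{\frac{\delta}{\delta+\mu},\frac1e\right\},$$
which is the sharp dimension-free inequality of [11] for finitely supported summands. That inequality guarantees success probability $1/e$ after $e^{H-1+\mu/(e-1)}$ guesses. The smoothed form allows us to remove the factor $e^{\mu/(e-1)}$.

**Corollary 5.** For every $\mu>0$ and every $\mu$-admissible $W$,
$$\mathbb E\phi(W)\ge\min\left\{\frac{1-e^{-\mu}}{\mu},\ \frac1e\right\}\phi(\mathbb EW).$$
The constant is the best possible for every $\mu$.

## V. Properties of the Threshold

We now examine the hypotheses of Theorem 1.

**Definition 5 (uniformity threshold).** Let $c_k$ be the largest $c$ such that $\pi(N)\ge\min\{Ne^{-H},c\}$ for all integers $N\ge1$ and all strings of independent characters on $k$ letters.

For $0<d\le1$, let $z_k(d)$ be the positive solution of $ze^z=(k-1)de^{-d}$. Define
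$$\underline c_k=\min\left\{\frac1e,\ \inf_{0<d\le1}\frac{v(d)}{d+v(z_k(d))}\right\},\qquad \overline c_k=\min\left\{\frac1e,\ \inf_{0<d\le1}\frac{v(d)}{v(d+z_k(d))}\right\}.$$

**Theorem 6.** For every $k\ge2$, we have $\underline c_k\le c_k\le\overline c_k$. In particular, $c_k=1/e$ for $k\le128$, $c_k<1/e$ for $k\ge160$, and $c_k\log k\to1$ as $k\to\infty$.

Hence (1) holds for all strings of independent ASCII characters, but not for all strings of independent bytes. For i.i.d. strings, the condition $n\ge k$ is also of the right order.

**Theorem 7.** If $k>384n$, then some i.i.d. string of length $n$ on $k$ letters has $\pi(N)<Ne^{-H}$ for an integer $N\le e^{H-1}$.

## VI. Numerical Example

We take the budget $H=9\log2$ used in [6]. Table I compares nine fair bits with 2000 bits of bias $\epsilon\approx3.48\times10^{-4}$, which have the same total entropy. For the latter, $\pi(N)=(1-\epsilon)^{2000}+(N-1)\epsilon(1-\epsilon)^{1999}$ when $1\le N\le2001$.

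| $N$ | Bound (1) | Uniform | Sparse |
|---|---|---|---|
| 128 | 0.25 | 0.25 | 0.52 |
| 188 | 0.37 | 0.37 | 0.53 |
| 320 | 0.40 | 0.625 | 0.55 |
| 512 | 0.42 | 1 | 0.59 |

*Table I: Rounded success probabilities at equal total entropy.*

By Theorem 1, no binary source improves on the uniform one for $N\le188$. The sparse source is already safer at $N=320$.

## VII. Conclusion

We studied the best memoryless password for given entropy and guesswork budgets. For every fixed alphabet and large budgets $m\log k$, the uniform source is exactly optimal up to success probability $1/e$, and sparse sources are asymptotically optimal afterwards. Our results do not determine $c_k$ exactly for $k>128$. They also leave open the range $n<k\le384n$ for i.i.d. strings over such alphabets.

## Appendix: Proofs

We begin with the results of Section IV. For a $\mu$-admissible $W$ with mean $\delta>0$, write
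$$u=v(\mu),\qquad I=\mathbb EW_+,\qquad F=\mathbb E\phi(W),\qquad b=\frac IF-u.$$
Thus $I\ge\delta$ and $F=I/(b+u)$. When $b>0$, let
$$\beta=\frac1\mu\log\left(1+\frac\mu b\right)\le\frac1b,\qquad\Phi(b,t)=\frac{b}{b+u}\,e^{-\beta(b-t)}.$$

**Proof of Theorem 4.** If $b\le\delta$, then $F=I/(b+u)\ge\delta/(\delta+u)$. Otherwise, the claim follows from Lemmas 2 and 4. ∎

**Lemma 2.** If $b\ge\delta$, then $F\ge\Phi(b,\delta)$.

*Proof.* Let $\kappa(W)=I/F>1$, and set $h(x)=x_+-\kappa(W)\phi(x)$, so that $\mathbb Eh(W)=0$. Choose $x_0>0$ with $v(x_0)=\kappa(W)$. We have $h(x)=\phi(x)(v(x)-v(x_0))$ for $x>0$, and $h(x)=0$ otherwise. Hence
$$\operatorname{Cov}(W,h(W))=\mathbb E[(W-x_0)h(W)]\ge0.$$
If $W$ is not constant, Lemma 3 provides a cap move $W'$ with $\mathbb Eh(W')\ge0$, that is, $\kappa(W')\ge\kappa(W)$.

Each move shrinks the support of a summand, so repeating the step produces a finite sequence that ends at a constant. Denote the quantities of its $j$-th member by $\delta_j,I_j,F_j,\kappa_j$, starting from $j=0$. We have $\kappa_j\ge\kappa_0=b+u$, and the increments of $\delta_j$ lie in $(0,\mu]$. At the last member, $v(\delta_j)=\kappa_j$, so $\delta_j\ge\kappa_0-1\ge b$.

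Consider one move, and let $y=\delta_{j+1}-\delta_j$. The function $f(x)=x_+-r(y)\phi(x)$ is convex because $0<r(y)<1$. Moreover,
$$x_+-v(y)\phi(x)\le f(x-y)\qquad\text{for all }x.$$
Indeed, the two sides agree for $x\ge y$. For $x<y$, the right side is zero and the left side is nonpositive.

Taking expectations and using Lemma 3(a), we get
$$I_{j+1}-v(y)F_{j+1}\le I_j-r(y)F_j.$$
Since $F_{j+1}\le I_{j+1}/\kappa_j$ and $\kappa_j\ge\kappa_0>v(y)$, it follows that
$$\frac{I_{j+1}}{I_j}\le\frac{\kappa_j-r(y)}{\kappa_j-v(y)}\le1+\frac{y}{\kappa_0-v(y)}.\tag{4}$$

Let $A(y)=\kappa_0-(y/2)\coth(y/2)$, which is decreasing and exceeds $y/2$ on $(0,\mu]$. Then
$$\frac1y\log\left(1+\frac y{\kappa_0-v(y)}\right)=\int_{-1/2}^{1/2}\frac{dx}{A(y)+xy}=\int_0^{1/2}\frac{2\,dx}{A(y)-x^2y^2/A(y)}.$$
This expression increases with $y$ and equals $\beta$ at $y=\mu$. Hence (4) gives $I_{j+1}\le e^{\beta y}I_j$, and therefore, for every $j$,
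$$I\ge I_je^{-\beta(\delta_j-\delta)}\ge\delta_je^{-\beta(\delta_j-\delta)}.$$

The first $j$ with $\delta_j\ge b$ has $\delta_j\in[b,b+\mu]$. The log-concave function $xe^{-\beta x}$ takes the same value at both ends of this interval. Thus $I\ge be^{-\beta(b-\delta)}$, and dividing by $b+u$ proves the claim. ∎

A *cap move* replaces one nonconstant summand $U_i$ by $\max\{U_i,a\}$, where $a$ is a support point of $U_i$ other than the smallest. The new sum $W'$ is $\mu$-admissible, and $y=\mathbb EW'-\mathbb EW$ lies in $(0,\mu]$. This operation is due to Han and Nie, and the next lemma extends their Lemmas 2.2 and 2.5 in [12] to general test functions. The idea of selecting a summand through a covariance is Ling's [11].

**Lemma 3.**

(a) For every cap move and every convex $f$, we have $\mathbb Ef(W'-y)\le\mathbb Ef(W)$.

(b) If $W$ is not constant and $\operatorname{Cov}(W,h(W))\ge0$, then some cap move satisfies $\mathbb Eh(W')\ge\mathbb Eh(W)$.

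*Proof.* (a) With $f'$ the right derivative,
$$f(W)\ge f(W'-y)+f'(W'-y)\,\big(y-(a-U_i)_+\big).$$
Condition on the other summands. Both factors in the last term are nondecreasing in $U_i$, and the second has mean zero. By Chebyshev's association inequality, their product has nonnegative mean.

(b) Some nonconstant summand $U$ has $\operatorname{Cov}(U,h(W))\ge0$. Let $a_0<\dots<a_m$ be its support, and let $g(a)=\mathbb E[h(W)\mid U=a]$. For $1\le j\le m$, set
$$D_j=\mathbb P[U<a_j]\,\big(g(a_j)-g(a_{j-1})\big),\qquad L_j=\mathbb EU-\mathbb E[U\mid U<a_j].$$
Then $L_1>\dots>L_m>L_{m+1}:=0$. From
$$g(U)=g(a_m)-\sum_j\big(g(a_j)-g(a_{j-1})\big)\mathbf 1\{U<a_j\},$$
we see that the cap at $a_j$ changes $\mathbb Eh(W)$ by $D_1+\dots+D_j$. The same expansion gives
$$0\le\operatorname{Cov}(U,g(U))=\sum_jL_jD_j=\sum_j(L_j-L_{j+1})(D_1+\dots+D_j).$$
Hence one of the partial sums is nonnegative. ∎

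**Lemma 4.** If $\mu\ge\log8$ and $b\ge t>0$, then $\Phi(b,t)\ge\min\{t/(t+u),1/e\}$.

*Proof.* Put $\ell=\beta\mu$ and $\rho=r(\mu)/\mu=1/(e^\mu-1)\le1/7$. Substituting $b=\mu/(e^\ell-1)$ gives
$$-\log\Phi(b,t)=v(\ell)+\log\big(1+\rho\phi(\ell)\big)-\frac{\ell t}{\mu}.\tag{5}$$
We show that this is convex in $\ell$. First,
$$v''(\ell)=e^{-\ell}\,\frac{\ell-2+(\ell+2)e^{-\ell}}{\phi(\ell)^3}\ge\frac{e^{-\ell}}6.$$
The inequality holds because the numerator vanishes at zero and has derivative
$$e^{-\ell}(e^\ell-1-\ell)\ge\tfrac12e^{-\ell}\phi(\ell)^2=\big(\phi(\ell)^3/6\big)'.$$
The second term of (5) has second derivative at least $-\rho(1+\rho)e^{-\ell}$, and $\rho(1+\rho)\le8/49<1/6$.

Thus (5) is convex on $0\le\ell\le\log(1+\mu/t)$. Its values at the endpoints are $1$ and $\log(1+u/t)$, which proves the claim. ∎

**Proof of Corollary 5.** We may assume $\delta=\mathbb EW>0$. Since $v(\log8)<e$, we may also assume $\mu\ge\log8$, so that $u>2$. The function $v'(x)(x+u)-v(x)$ is increasing and starts at $u/2-1>0$. Hence
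$$\frac{v(x)}{x+u}\quad\text{is increasing on }[0,\infty).\tag{6}$$
Therefore $\delta/(\delta+u)=\phi(\delta)v(\delta)/(\delta+u)\ge\phi(\delta)/u$, and Theorem 4 gives the inequality.

For sharpness, fix any $\mu>0$. A variable on $\{0,\mu+\delta\}$ with mean $\delta$ has $F/\phi(\delta)=v(\delta)/v(\mu+\delta)$, which tends to $1/v(\mu)$ as $\delta\to0$.

Next, take $W=L(1-K)$, where $L=n\mu+\delta$ and $K$ is binomial with parameters $n$ and $\mu/L$. This variable is $\mu$-admissible with mean $\delta$, and $F\le(1-\mu/L)^n$. Letting $n\to\infty$ and then $\delta\to\infty$ shows that the constant cannot exceed $1/e$. ∎

**Proof of Lemma 1.** Choose $N_0$ with $\pi(N_0)=c$, and choose $w=e^{-H-\delta}$ giving equality in (2). Then
$$c-N_0w=\mathbb E\phi(W_\delta)\ge c(1-e^{-\delta})=c-cwe^H,$$
where the inequality is trivial if $\delta\le0$. Hence $N_0\le ce^H$, and the claim follows from the concavity and monotonicity of $\pi$. ∎

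**Proof of Theorem 1.** By Lemmas 5 and 6, condition (3) holds with $c=1/e$. Lemma 1 then gives the first branch of (1), together with $\pi(e^{H-1})\ge1/e$.

The second branch follows from Lemma 7 once we verify its condition (7). Note that $ev(t)-t$ is increasing and at least $v(t)$.

If all entropy gaps are at most 3, we take $\mu=3$ and use $v(3)<3.2<ev(1)-1$. This covers $k\le128$, since (8) below gives $\mu_ie^{\mu_i}\le127/e<3e^3$.

In the remaining case the characters are i.i.d., $n\ge k$, and their common gap is $\mu>3$. Since $\mu\le H(X_1)\le\log k$, we have $H\ge n\mu\ge k\ge e^\mu$. Thus $t\ge\log H$ implies $ev(t)-t\ge v(t)\ge v(\mu)$. In both cases,
$$v(\mu)\le ev(t)-t\qquad\text{whenever }t\ge1\text{ and }e^t\ge H,\tag{7}$$
as required. ∎

**Lemma 5.** For independent characters on $k$ letters, (3) holds with $c=\underline c_k$. Moreover, $\underline c_k=1/e$ for $k\le128$.

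*Proof.* Consider a character with gap $\mu>0$ and largest probability $q$. Fano's inequality gives
$$\mu\le(1-q)\log\frac{(k-1)q}{1-q}.$$
Write $q=d'/(\mu+d')$. The inequality becomes $\mu e^\mu\le(k-1)d'e^{-d'}$. With $d=\min\{d',1\}$, we obtain
$$\mu\le z_k(d),\qquad q\ge\frac{d}{\mu+d}.\tag{8}$$

Now take a character with the largest gap. If that gap is below $\log8$, Corollary 5 gives (3) with $c=1/e$. Otherwise, by (8), it suffices to prove (3) with $c=\min\{1/e,\ v(d)/(d+u)\}$.

For $\delta\ge d$, this follows from Theorem 4 and (6). Let $\delta<d$, and put $\gamma=1/((e-1)d)$. The function $\log\phi$ is concave, and its slope at $d$ is $1/(e^d-1)\ge\gamma$. Hence
$$\phi(\delta)\le\phi(d)e^{-\gamma(d-\delta)}.\tag{9}$$

Suppose first that $b\le d$. Conditioning on the chosen character and applying Jensen's inequality gives $I\ge q(\mu+\delta)$. Therefore
$$F\ge\frac{d}{d+u}\cdot\frac{\mu+\delta}{\mu+d}\ge c\,\phi(d)e^{-(d-\delta)/\mu}.$$
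Since $\mu\ge e-1$, we have $1/\mu\le\gamma$, and (9) gives (3).

Suppose next that $b>d$. Lemmas 2 and 4 give
$$F\ge\Phi(b,d)e^{-\beta(d-\delta)}\ge c\,\phi(d)e^{-\beta(d-\delta)}.$$
Here $\beta\le\mu^{-1}\log(1+\mu/d)\le\gamma$, because $\log(1+x)\le x/(e-1)$ for $x\ge e-1$. Again (9) gives (3).

For the last claim, suppose that $\underline c_k<1/e$. Then $z=z_k(d)$ satisfies $v(z)>ev(d)-d\ge e$ for some $d\in(0,1]$. Since $v(2.49)<e$, we have $z>2.49$ and $r(z)<0.23$. The tangent at $d=1/2$ gives $ev(d)-d\ge2.66+0.58d$. Hence
$$z>2.43+0.58d\ge2.43e^{d/5},$$
where the last inequality follows by checking $d=0,1$ and using convexity. Finally,
$$k-1=\frac{ze^{z+d}}d>2.43\,e^{2.43}\,\frac{e^{1.78d}}d\ge2.43\cdot1.78\,e^{3.43}>133,$$
so $k>128$. ∎

**Lemma 6.** If the characters are i.i.d. and $n\ge k$, then (3) holds with $c=1/e$.

*Proof.* Let $\mu$ be the common gap. By Corollary 5, we may assume $\mu\ge2.49$. Let $K$ count the occurrences of a fixed most likely letter, whose probability is $q$. Since $\mu\le\log(kq)$, we have $\lambda:=nq\ge e^\mu$.

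The variable $K$ has variance $\sigma^2=\lambda(1-q)$ and fourth central moment at most $3\sigma^4+\sigma^2$. Hölder's inequality gives
$$\mathbb E|K-\lambda|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}\ge\frac{(1-q)\sqrt\lambda}2.$$
Since $\mathbb E[W_0\mid K]=\mu(K-\lambda)/(1-q)$, Jensen's inequality shows that $I\ge\mu e^{\mu/2}/4$ for every $\delta>0$.

Suppose that $F<\phi(\delta)/e$. We have $u\le\mu+0.23\le0.8e^{\mu/2}$, so
$$b>eI-u\ge0.89e^{\mu/2}>u.$$
Theorem 4 forces $\delta<u$, so Lemma 2 applies. Also, $\beta\le1.13e^{-\mu/2}$, and $\mu^2e^{-\mu/2}\le16/e^2$ then gives $\beta\mu^2/12<0.21$. By (5),
$$-\log F\le1+\beta\left(\frac\mu2+\frac{\beta\mu^2}{12}+r(\mu)-\delta\right)\le1+\beta\left(\frac{\mu+1}2-\delta\right).$$
Using $x\le e^{x-1}$, we conclude that
$$-\log F\le1+1.13e^{-1/2}e^{-\delta}\le1+e^{-\delta}\le1-\log\phi(\delta),$$
which is a contradiction. ∎

**Lemma 7.** Let $\mu\ge\log8$ bound all the entropy gaps and satisfy (7). If $\pi(e^{H-1})\ge1/e$, then the second branch of (1) holds.

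*Proof.* Let $T(N)=-(1+\log N)\log\pi(N)$. Choose $N_0\le e^{H-1}$ with $\pi(N_0)=1/e$. It suffices to prove $T\le H$ on $[\max\{1,N_0\},M]$. This holds at the endpoints, since $T(1)$ is the min-entropy, $T(N_0)=1+\log N_0$, and $T(M)=0$.

Suppose that the maximum exceeds $H$ and is attained at an interior point $N$. Put $s=-\log\pi(N)\in(0,1)$ and $y=1+\log N$, so that $sy>H$. Let $w$ be the probability of the $\lceil N\rceil$-th most likely string, which is the left derivative of $\pi$ at $N$. Define $t$ by $e^{-t}=Nw/\pi(N)$. The left derivative of $T$ at $N$ is nonnegative, so
$$e^t\ge y/s>y>\max\{1,H\}.\tag{10}$$

Take $\delta=-\log w-H$ and $W=W_\delta=\log(p(X)/w)$. Then
$$\delta=t+y-1+s-H>t+(1-s)(y-1)>t.$$
Equality in (2) gives $F=e^{-s}\phi(t)$. Put $R=e^sI$, so that $b+u=R/\phi(t)$.

The strings with $p(x)>w$ have total probability at most $\pi(N)$. Hence $R\le\log(\pi(N)/w)=t+y-1$. Writing $D(\sigma)=(1-\sigma)R+\sigma t$, we obtain
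$$e^{-s}R=I\ge\delta>D(s).\tag{11}$$

Call $\sigma\in[0,1]$ *active* if $e^{-\sigma}R>D(\sigma)$. An active $\sigma$ is positive and satisfies $R\phi(\sigma)(v(\sigma)-1)>\sigma t$. Convexity gives $v(\sigma)-1\le\sigma/(e-1)$, and $\phi(\sigma)\le1-1/e$. Therefore
$$R\phi(\sigma)>(e-1)t,\qquad R>et.\tag{12}$$

By (11), $s$ is active. Thus $(e-1)t<R-t\le y-1<e^t-1$, which forces $t>1$. Now (7) and (10) give $u\le ev(t)-t$. For every active $\sigma$, (12) yields
$$b+u-e^{-\sigma}R=R\left(\frac1{\phi(t)}-1\right)+R\phi(\sigma)>e\,r(t)+(e-1)t=ev(t)-t.$$
Consequently,
$$b>e^{-\sigma}R\qquad\text{for every active }\sigma.\tag{13}$$

In particular, $b>I\ge\delta>t$. Consider the affine function
$$\Lambda(\sigma)=\log(R/b)-\sigma+\beta\big(b-D(\sigma)\big).$$
Lemma 2 and (11) show that $\Lambda(s)>0$. We obtain a contradiction by finding a nonpositive value on each side of $s$.

On the right, Lemma 4 and $t+u\le ev(t)$ give $\Phi(b,t)\ge\phi(t)/e$. Multiplying by $b+u=R/\phi(t)$ shows that $\Lambda(1)\le0$.

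On the left, if $b\ge R$, then $\beta\le1/b$ gives
$$\Lambda(0)\le\log(R/b)+1-R/b\le0.$$
If $b<R$, then $D(0)>b>D(s)$, so $D(\sigma)=b$ for some $\sigma\in(0,s)$. By (13), this $\sigma$ cannot be active. Hence $\Lambda(\sigma)=\log(e^{-\sigma}R/b)\le0$. ∎

**Proof of Theorem 2.** Let $y=1+\log N\ge H$ and $n=\lceil Ny\rceil$. A string of $n$ bits of bias $1/n$ has entropy at least $\log n\ge y-1+\log y\ge H$. Hence there is $\lambda\in(0,1]$ for which bias $\lambda/n$ gives entropy exactly $H$. Since $\log n\le y+\log y$,
$$H\le\lambda\log(n/\lambda)+\lambda\le\lambda\log n+1\le\lambda y+\log y+1.$$
The all-zero string has probability at most $e^{-\lambda}$, and every other string has probability at most $1/n$. Therefore
$$\pi(N)\le e^{-\lambda}+\frac1y\le e^{-H/y}+\frac{2+\log y}y.$$
The last term decreases in $y$, which completes the proof. ∎

**Proof of Corollary 3.** Every string of entropy $m\log k$ has length at least $m$, so Theorem 1 applies to all competing sources. The uniform source and Theorem 2 give the upper bounds. For the last claim, $N\le e^H$ implies
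$$e^{-H/(1+\log N)}\le e^{-H/(1+H)}\le\frac1e+\frac1H.$$
Hence $\pi_k^*(H,N)<N/k^m$ in the stated range. ∎

**Proof of Theorem 6.** Lemmas 1 and 5 give $c_k\ge\underline c_k$. Theorem 2, with $N=\lceil e^H\rceil$ and $H\to\infty$, gives $c_k\le1/e$. This settles $k\le128$.

For the upper bound, fix $d$ and let $z=z_k(d)$. Give the first character one letter of probability $d/(z+d)$, and make its other letters equally likely. The ratio of the two letter probabilities is $(k-1)d/z=e^{z+d}$. Let all further characters be uniform.

Then $W_d$ equals $z+d$ with probability $d/(z+d)$ and is zero otherwise. By (2),
$$\pi(xe^H)\le xe^{-d}+\frac{d}{v(z+d)},$$
which is less than $x$ whenever $x>v(d)/v(z+d)$. As the length grows, the values $x=Ne^{-H}$ with integer $N$ become dense. Hence $c_k\le\overline c_k$.

If $k\ge160$, then $z_k(1/2)>2.833$, since
$$2.833e^{2.833}<48.2<79.5e^{-1/2}.$$
As $v(3.333)>3.456>ev(1/2)$, we get $\overline c_k<1/e$.

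Finally, $z_k(d)\le\log k$ gives $\underline c_k\ge1/(2+\log k)$ for large $k$. For each fixed $d$, we have $z_k(d)\sim\log k$, so $\limsup_k\overline c_k\log k\le v(d)$. Letting $d\to0$ completes the proof. ∎

**Proof of Theorem 7.** Give one letter probability $q=1/(6n)$, and make the others equally likely. The ratio $a=q(k-1)/(1-q)$ is at least 64. Every string avoiding the special letter has the same probability $w$, and $H=-\log w-\frac16\log a$. Hence $w\le e^{-H}/2$.

The special letter appears with probability at most $1/6$, so
$$\pi(N)\le\tfrac16+\tfrac12Ne^{-H}<Ne^{-H}\qquad\text{whenever }N>e^H/3.$$
Since $e^H\ge384^{5/6}>100$, the interval $(e^H/3,\,e^{H-1}]$ contains an integer. ∎
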